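# Minkowski-Type Wasserstein Metrics for Non-Identifiable Location-Scale Mixtures with Application to Piecewise Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting the couplings between two finite mixtures to mixtures of couplings between components defines a transport cost, which is known to be a metric when the mixtures are identifiable. The cost is well defined without identifiability, and we ask when it is then still a metric. We answer this question for diagonal location-scale dictionaries, with point masses included, in every dimension and for every Minkowski-type function. The cost is a metric if and only if the generator is the product of a self-affine measure and an identifiable one. The generator is only required to have a density and one finite moment of suitable order. On the line, a non-identifiable dictionary therefore either reproduces the ordinary Wasserstein metric or violates the triangle inequality. The second alternative occurs for the Epanechnikov, biweight, triweight and tricube kernels.

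## 1. Introduction

Finite mixture models describe a complicated distribution by a short list of simple components, called atoms. They are attractive in optimal transport (OT) because matching atoms is much cheaper than matching samples. To use the resulting cost for comparison, clustering or interpolation, one needs to know that it is a metric.

Chen, Georgiou and Tannenbaum [3] introduced such a metric for Gaussian mixtures. Delon and Desolneux [5] showed that it is the value of an OT problem whose couplings are restricted to Gaussian mixtures. Dusson, Ehrlacher and Nouaime [6] treated general dictionaries of atoms, and Chen, Wang and Zhang [2] treated radially contoured atoms. Luo and Zhang [10] replaced the power cost by any function in Matkowski's class $\mathrm{MI}$ [11], and applied the resulting metrics to location-scale mixtures.

All of these results rely on identifiability, that is, on the uniqueness of the representation of a mixture. Identifiability has classical criteria [7, 14, 16], and its failure for infinite mixtures is studied in [9]. The extension of mixture metrics to non-identifiable models is left open in [10, Section 7]. The restricted OT problem still makes sense for such models, and it minimizes over all representations of both mixtures. An infimum of distances between equivalence classes need not satisfy the triangle inequality [1, Chapter 3], but sometimes it does. This suggests a question that, to our knowledge, has not been considered: *for exactly which location-scale generators is the restricted cost a metric?*

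The difficulty is that nothing is known in advance about the linear relations among the atoms. We use the triangle inequality itself to produce quantities on which all representations of a mixture must agree, until only one representation is left.

Our results are the following.

1. **Classification of the metric cases.** The restricted cost is a metric if and only if the generator is a product of a self-affine factor and an identifiable factor (Theorem 3.3). The criterion does not depend on the Minkowski-type function.
2. **Identification of the metric.** In these cases the cost is a Wasserstein metric on an explicit space. It equals the unrestricted metric exactly when the generator is self-affine.
3. **Consequences for standard kernels.** No compactly supported piecewise polynomial density on the line yields a new metric (Theorem 6.2). For the Epanechnikov kernel, even the largest metric below the restricted cost is the unrestricted one (Proposition 6.3).

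Section 2 fixes the setting. Section 3 states the classification and proves sufficiency. Sections 4 and 5 prove necessity. Section 6 treats kernels on the line, and Section 7 concludes.

## 2. Preliminaries

We recall the costs of [10] and define the restricted problem without assuming identifiability. We use [15] for standard facts on OT.

### 2.1. Minkowski-type costs

The class $\mathrm{MI}$ consists of the increasing bijections $\varphi$ of $[0,\infty)$ for which
$$F_\varphi(u,v)=\varphi\big(\varphi^{-1}(u)+\varphi^{-1}(v)\big)$$
is concave. It contains $t^p$ for $p\ge1$, the Huber functions, $t^2/(1+t)$ and $te^{-1/t}$. For $\varphi\in\mathrm{MI}$ and nonnegative random variables $A,B$,
$$\varphi^{-1}\big(\mathbb E\varphi(A+B)\big)\le\varphi^{-1}\big(\mathbb E\varphi(A)\big)+\varphi^{-1}\big(\mathbb E\varphi(B)\big).\tag{2.1}$$
Consequently, on a Polish metric space with metric $d$,
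$$W_\varphi^d(\nu_0,\nu_1)=\varphi^{-1}\Big(\inf_{\gamma\in\Pi(\nu_0,\nu_1)}\int\varphi\circ d\;d\gamma\Big)$$
is a metric on probability measures with finite $\varphi$-moment [10, Lemmas 3.5 and 3.6].

Fix $\varphi\in\mathrm{MI}$ and positive numbers $\lambda_i,\eta_i$ with $\sum_i\lambda_i=1$. As in [10, Section 5], put
$$c(x,y)=\sum_{i=1}^n\lambda_i\varphi(\eta_i|x_i-y_i|),\qquad x,y\in\mathbb R^n.$$
By (2.1), $d=\varphi^{-1}\circ c$ is a metric. We write $W=W^d_\varphi$.

**Lemma 2.1 (Growth exponent).** *The function $\varphi$ is convex, and there is $p\in[1,\infty)$ such that, for every $q>p$, we have $\varphi(t)=o(t^q)$ as $t\to\infty$ and*
$$\lim_{L\to\infty}\ \sup_{t\ge0}\frac{|\varphi(Lt)/\varphi(L)-t^p|}{1+t^q}=0.$$

*Proof.* For $y>0$, the function $u\mapsto F_\varphi(u,\varphi(y))-u$ is concave and nonnegative on $[0,\infty)$, hence nondecreasing. Thus $\varphi(x+y)-\varphi(x)$ is nondecreasing in $x$, and the continuous function $\varphi$ is convex.

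The functions $F_k(u)=\varphi(k\varphi^{-1}(u))$ satisfy $F_{k+1}(u)=F_\varphi(F_k(u),u)$, so they are concave by induction. As $F_k(0)=0$, the ratio $\varphi(kL)/\varphi(L)$ is nonincreasing in $L$. Its limit is at least $k$, and is multiplicative and nondecreasing in the integer $k$. It therefore equals $k^p$ for some $p\ge1$. Hence $\varphi(Lt)/\varphi(L)\to t^p$ for rational $t$, and by monotonicity locally uniformly on $[0,\infty)$.

Take $p<q'<q$. For all large $L$ we have $\varphi(2L)\le2^{q'}\varphi(L)$, and so $\varphi(Lt)\le(2t)^{q'}\varphi(L)$ for $t\ge1$. Both remaining claims follow. ∎

### 2.2. Location-scale mixtures and restricted transport

From now on $p$ is the exponent of Lemma 2.1, and $X$ is a random vector in $\mathbb R^n$ whose law $\mu$ is called the generator.

**Assumption 1.** The generator has a density, and $\mathbb E|X|^q<\infty$ for some $q>p$ with $q\ge2$.

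Put $\mathcal G=\mathbb R^n\times(0,\infty)^n$ and $\mathcal Z=\mathcal G\cup(\mathbb R^n\times\{0\})$. For $z=(m,s)\in\mathcal Z$, let $\mu_z$ be the law of $m+sX$, with the product taken coordinatewise. Our dictionary is
$$\mathcal A=\{\mu_z:z\in\mathcal Z\}.$$
It consists of the family $\mathcal{DLS}(\mu)$ of [10] and the point masses, which are also atoms in [5]. Without changing $\mathcal A$, we normalize $\mathbb EX_i=0$ and $\mathbb EX_i^2=1$. The set of finite mixtures of atoms is $\mathcal M(\mathcal A)$.

All measures on parameter spaces are finitely supported. For a signed measure $r$ on $\mathcal Z$, write $\mu_r=\int\mu_z\,dr(z)$. A nonnegative $\Lambda$ *represents* $\mu_\Lambda$, and $r$ is a *relation* if $\mu_r=0$. Every relation has total mass zero. It is carried by $\mathcal G$, because $\mu$ has a density.

We call $\mu$ *identifiable* if there is no nonzero relation. This is equivalent to uniqueness of representations [16], and is unaffected by the point masses.

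**Definition 2.2 (Restricted cost).** A coupling is *admissible* if it is a finite mixture of couplings between pairs of atoms. For $\nu_0,\nu_1\in\mathcal M(\mathcal A)$, let $\mathcal T_c(\nu_0,\nu_1)$ be the infimum of $\int c\,d\gamma$ over their admissible couplings, and put
$$\mathrm{MW}(\nu_0,\nu_1)=\varphi^{-1}\big(\mathcal T_c(\nu_0,\nu_1)\big).$$

This is the quantity of [10, Section 4.1]. It is symmetric, vanishes on the diagonal and dominates $W$. So it is a metric exactly when it satisfies the triangle inequality.

The coupling $(m+sX,m'+s'X)$ is monotone in each coordinate, and each term of $c$ is convex in $x_i-y_i$. The optimal cost between two atoms is therefore
$$\bar c(z,z')=\mathbb E\,c(m+sX,m'+s'X).$$
It follows that
$$\mathcal T_c(\nu_0,\nu_1)=\inf\Big\{\int\bar c\,d\pi:\ \text{the marginals of }\pi\text{ represent }\nu_0\text{ and }\nu_1\Big\}.\tag{2.2}$$
The same formula holds for the cost $|x_i-y_i|^p$.

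## 3. Self-affine factors and the classification

This section splits the generator into two canonical factors and states our main result, Theorem 3.3, in terms of them.

**Definition 3.1.** The generator $\mu$ is *self-affine* if it has a representation $\Lambda$ with $\int s_i^2\,d\Lambda<1$ for every $i$. It is *indecomposable* if its only representation is the unit mass at $(0,\mathbf 1)$.

Self-affine generators are invariant measures of iterated function systems [8] that contract on average. They include nonnegative solutions of refinement equations with nonnegative coefficients [4]. An identifiable generator is indecomposable. If $\mu$ is indecomposable, then by affine invariance every atom has only one representation.

A factor with no coordinates will count as self-affine, indecomposable and identifiable.

**Lemma 3.2 (Canonical factorization).** *There is a unique $J\subseteq\{1,\dots,n\}$ such that $\mu=\sigma\otimes\kappa$, where $\sigma$ is self-affine on $\mathbb R^J$ and $\kappa$ is indecomposable on $\mathbb R^{J^c}$.*

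*Proof.* Every representation $\Lambda$ of $\mu$ satisfies $\int(m_i^2+s_i^2)\,d\Lambda=1$. Suppose that $\int s_i^2\,d\Lambda=1$. Then $m_i=0$ almost everywhere. Comparing first absolute moments gives $\int s_i\,d\Lambda=1$, so $s_i=1$ almost everywhere.

Let $J$ be the set of $i$ for which some representation has $\int s_i^2\,d\Lambda<1$. By averaging, one representation $\Lambda$ has this property for all $i\in J$. Its maps $x\mapsto m+sx$ fix the coordinates in $J^c$.

Compose $N$ independent maps with law $\Lambda$, independently of $X$. The law of the resulting parameter $(m^N,s^N)$ represents $\mu$, and $s^N_J\to0$ in $L^2$. Hence the pair $(m^N_J,X_{J^c})$, whose two entries are independent, converges in law to $\mu$. So $\mu=\sigma\otimes\kappa$, and $\sigma$ is self-affine. A nontrivial representation of $\kappa$ would give a representation of $\mu$ that moves a coordinate in $J^c$, which is impossible.

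For any such factorization with index set $I$, self-affinity gives $I\subseteq J$. Projecting $\Lambda$ to the coordinates in $I^c$ gives $J\subseteq I$. ∎

**Theorem 3.3 (Classification).** *Under Assumption 1, write $\mu=\sigma\otimes\kappa$ as in Lemma 3.2.*

**(i) Metric property:** *$\mathrm{MW}$ is a metric on $\mathcal M(\mathcal A)$ if and only if $\kappa$ is identifiable. Equivalently, $\mu$ is the product, over a partition of the coordinates, of a self-affine generator and an identifiable generator.*

**(ii) Equality with the unrestricted metric:** *$\mathrm{MW}=W$ on $\mathcal M(\mathcal A)$ if and only if $\mu$ is self-affine.*

We first prove sufficiency by identifying the metric. Suppose that $\kappa$ is identifiable, and let $\mathcal Z'$ be its parameter space. Equip $\mathcal Y=\mathbb R^J\times\mathcal Z'$ with the metric
$$d_{\mathcal Y}\big((x,w),(x',w')\big)=W(\delta_x\otimes\kappa_w,\ \delta_{x'}\otimes\kappa_{w'}).$$
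Every $\nu\in\mathcal M(\mathcal A)$ is a finite sum $\sum_w\nu_w\otimes\kappa_w$. The measures $\nu_w$ on $\mathbb R^J$ are unique, because the $\kappa_w$ are linearly independent. Put $\hat\nu=\sum_w\nu_w\otimes\delta_w$.

**Proposition 3.4.** *If $\kappa$ is identifiable, then*
$$\mathrm{MW}(\nu_0,\nu_1)=W_\varphi^{d_{\mathcal Y}}(\hat\nu_0,\hat\nu_1).$$
*In particular, $\mathrm{MW}$ is a metric, and it equals $W$ when $J^c=\emptyset$.*

*Proof.* For $z=(m,s)$ and $x\in\mathbb R^J$, put $\Phi(z,x)=(m_J+s_Jx,\,z_{J^c})\in\mathcal Y$. Let $(z_0,z_1)$ have a law $\pi$ allowed in (2.2), and let $X'\sim\sigma$ be independent of it. Then $\Phi(z_k,X')$ has law $\hat\nu_k$, and
$$\int\bar c\,d\pi=\mathbb E\,\varphi\Big(d_{\mathcal Y}\big(\Phi(z_0,X'),\Phi(z_1,X')\big)\Big).\tag{3.1}$$
This proves the inequality $\ge$.

For the converse, compose a representation of $\nu_k$ with the random map $(m^N,s^N)$ from Lemma 3.2. This gives representations $\Lambda_k^N$ of $\nu_k$ under which $s_J\to0$ in $L^2$. For $i\in J$, the variables $s_iX_i$ are bounded in $L^q$. Indeed, Jensen's inequality gives $\|m_i\|_q\le\|m_i+s_iX_i\|_q$, and the last norm depends only on $\nu_k$.

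By the gluing lemma, an optimal coupling of $\hat\nu_0$ and $\hat\nu_1$ can be written as $(\Phi(z_0,X^0),\Phi(z_1,X^1))$, where $z_k\sim\Lambda_k^N$ and $X^k\sim\sigma$ is independent of $z_k$. Take $X'$ independent of all these variables. Replacing $X^k$ by $X'$ has expected cost
$$\sum_{i\in J}\lambda_i\,\mathbb E\,\varphi\big(\eta_i\,s_{k,i}\,|X_i^k-X_i'|\big).$$
This tends to zero by uniform integrability, since $\varphi(t)=o(t^q)$. Now (2.1) and (3.1) give the inequality $\le$. ∎

**Remark 3.5.** The product of a uniform law and a Gaussian law on $\mathbb R\times\mathbb R$ is not identifiable. By Theorem 3.3, its restricted cost is nevertheless a metric different from $W$.

## 4. Conservation of scales

This section contains the main step toward necessity. Theorem 4.4 shows that the triangle inequality forces all representations of a mixture to have the same distribution of scales in each coordinate.

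Throughout the section, **$\mu$ is indecomposable and $\mathrm{MW}$ satisfies the triangle inequality**. The normalization $\sum_i\lambda_i=1$ is not used. We fix a coordinate $i$.

### 4.1. Reduction to a half-plane

Let $H=\mathbb R\times[0,\infty)$, with points $\zeta=(m,s)$. The *shadow* $\bar r$ of a signed measure $r$ on $\mathcal Z$ is its image under $z\mapsto(m_i,s_i)$.

Let $\mathcal I$ be the vector space of shadows of relations. Its elements are carried by $\{s>0\}$, and it is invariant under the maps
$$(m,s)\mapsto(am+b,as),\qquad a>0,\ b\in\mathbb R.\tag{4.1}$$
Taking the $i$-th marginal of a relation shows that
$$\int\operatorname{law}(m+sX_i)\,d\rho(m,s)=0\qquad\text{for all }\rho\in\mathcal I.\tag{4.2}$$
We call a function on $H$ *conserved* if its integral against every $\rho\in\mathcal I$ vanishes. By (4.2), the functions $1$, $m$ and $m^2+s^2$ are conserved.

Define a lift $\ell:H\to\mathcal Z$ as follows. The $i$-th location-scale pair of $\ell(m,s)$ is $(m,s)$. All other pairs are $(0,1)$ if $s>0$, and $(0,0)$ if $s=0$.

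**Definition 4.1 (Rigid measure).** A nonnegative measure $\Theta$ on $H$ is *rigid* if every representation of $\mu_{\ell_\#\Theta}$ has shadow $\Theta$.

Rigidity is invariant under (4.1) and depends only on the part of $\Theta$ in $\{s>0\}$. By indecomposability, **a measure with at most one support point in $\{s>0\}$ is rigid**.

Let $N_p(a,b)=\|a+bX_i\|_p$, which is a norm on $\mathbb R^2$. Let $\mathcal W_p$ be the $p$-Wasserstein metric on $(H,N_p)$. Note that $N_2$ is the Euclidean norm.

**Lemma 4.2.** *Let $\Theta_0,\Theta_1,\Theta,\Theta'$ be probability measures on $H$. If $\Theta_0,\Theta_1$ are rigid and $\Theta-\Theta'\in\mathcal I$, then*
$$\mathcal W_p(\Theta_0,\Theta_1)\le\mathcal W_p(\Theta_0,\Theta)+\mathcal W_p(\Theta',\Theta_1).\tag{4.3}$$

*Proof.* Let $D^p$ be the restricted cost associated with $|x_i-y_i|^p$. Let $S_L$ multiply the $i$-th coordinate by $L/\eta_i$. This map permutes the atoms and the admissible couplings. The $q$-th moments of all couplings of two fixed mixtures are uniformly bounded, so Lemma 2.1 gives
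$$\frac{\mathcal T_c(S_{L\#}\nu_0,S_{L\#}\nu_1)}{\varphi(L)}\longrightarrow\lambda_iD(\nu_0,\nu_1)^p.$$
By the same lemma and monotonicity, $a_L/\varphi(L)\to a$ implies $\varphi^{-1}(a_L)/L\to a^{1/p}$. Hence $D$ inherits the triangle inequality from $\mathrm{MW}$.

Couplings of shadows lift to couplings of the original measures. So (2.2) gives
$$D(\mu_\Lambda,\mu_{\Lambda'})\le\mathcal W_p(\bar\Lambda,\bar\Lambda'),\tag{4.4}$$
with equality when $\Lambda,\Lambda'$ are the lifts of rigid measures.

Choose a relation $r=r_+-r_-$ with $\bar r=\Theta-\Theta'$. For $0\le k\le N$, let $A_k^\pm$ be the measure
$$\ell_\#\Big(\big(1-\tfrac kN\big)\Theta+\tfrac kN\Theta'\Big)+\tfrac1N r_\pm$$
divided by its mass, which does not depend on $k$ or on the sign. Then $A_k^+$ and $A_k^-$ represent the same mixture, while $A_k^-$ and $A_{k+1}^+$ have the same shadow. Thus $D(\mu_{A_0^+},\mu_{A_N^+})=0$. The triangle inequality and (4.4) yield
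$$\mathcal W_p(\Theta_0,\Theta_1)\le\mathcal W_p(\Theta_0,\bar A_0^+)+\mathcal W_p(\bar A_N^+,\Theta_1).$$
Let $N\to\infty$. ∎

For $p>1$, a large translation turns (4.3) into a Euclidean inequality.

**Lemma 4.3.** *Let $p>1$, and let $U,U',P,Q$ be random points of $H$ with finitely many values. Suppose that $\operatorname{law}U-\operatorname{law}U'\in\mathcal I$, that $P$ and $Q$ have rigid laws, and that $(P,Q)$ is an optimal coupling for $\mathcal W_2$. Then*
$$2\,\mathbb E\langle U'-U,P\rangle\le\mathbb E|U-P-Q|^2.\tag{4.5}$$

*Proof.* Taylor's formula and dominated convergence give, as $R\to\infty$,
$$N_p(R+a,b)^p=R^p+pR^{p-1}a+\tfrac{p(p-1)}2R^{p-2}(a^2+b^2)+o(R^{p-2}).$$
Let $\tau_R$ be the translation by $(R,0)$. For probability measures $\Xi,\Xi'$ with $\delta=\int m\,d(\Xi'-\Xi)$, it follows that
$$\mathcal W_p(\Xi,\tau_{R\#}\Xi')=R+\delta+\frac{p-1}{2R}\big(\mathcal W_2(\Xi,\Xi')^2-\delta^2\big)+o(R^{-1}).$$

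In (4.3), translate $\Theta,\Theta'$ by $R$ and $\Theta_1$ by $2R$. Let $\delta_0,\delta_1$ be the mean differences on the right side. Since $m$ is conserved, the mean difference on the left side is $\delta_0+\delta_1$. Compare the terms of order $R^{-1}$ and use $(\delta_0+\delta_1)^2\le2\delta_0^2+2\delta_1^2$. We obtain
$$\mathcal W_2(\Theta_0,\Theta_1)^2\le2\,\mathcal W_2(\Theta_0,\Theta)^2+2\,\mathcal W_2(\Theta',\Theta_1)^2.$$
Taking for $\Theta_0,\Theta,\Theta',\Theta_1$ the laws of $2Q,U,U',2P$ gives
$$4\,\mathbb E|P-Q|^2\le2\,\mathbb E|U-2Q|^2+2\,\mathbb E|U'-2P|^2.$$
Since $\mathbb E|U|^2=\mathbb E|U'|^2$, expanding the squares gives (4.5). ∎

### 4.2. The conservation theorem

**Theorem 4.4.** *Every function of $s$ is conserved.*

*Proof.* Step 1 settles $p=1$. Steps 2–5 treat $p>1$, and alternate between finding conserved functions and finding rigid measures.

**Step 1: Linear Growth.** Let $p=1$, and suppose that $0\ne\rho\in\mathcal I$. After normalization, the positive and negative parts of $\rho$ are probability measures $\Theta,\Theta'$. Let $b_0$ be the largest scale in the support of $\rho$, and let $w=(a,b)$ with $b>b_0$.

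For $\zeta$ in this support, let $Y(\zeta)$ be the point where the ray from $w$ through $\zeta$ meets $\{s=0\}$. Then
$$N_1(w-Y(\zeta))=N_1(w-\zeta)+N_1(\zeta-Y(\zeta)).$$
Apply (4.3) to the rigid measures $\Theta_0=\delta_w$ and $\Theta_1=Y_\#\Theta'$. It gives $\int N_1(w-\zeta)\,d\rho\ge0$. Replacing $\rho$ by $-\rho$ gives equality. Letting $b\downarrow b_0$, we find
$$\int\mathbb E\big|a-m+(b_0-s)X_i\big|\,d\rho(m,s)=0\qquad\text{for all }a\in\mathbb R.$$
The terms with $s<b_0$ are differentiable in $a$, because $X_i$ has a density. The terms with $s=b_0$ form a nonzero combination of the functions $|a-m|$ with distinct $m$, which is not differentiable. This contradiction shows that $\mathcal I=\{0\}$.

**Step 2: Conservation of $s^2$.** From now on $p>1$. Let $\Theta-\Theta'\in\mathcal I$ with probability measures $\Theta,\Theta'$. Take $U=(m,s)\sim\Theta$ and $U'=(m',s')\sim\Theta'$. For $t>0$, put
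$$P=(0,t\mathbf 1_{\{s'=t\}}),\qquad Q=(m,0).$$
Both laws are rigid. Every coupling of them is optimal, because they lie on orthogonal lines. Inequality (4.5) becomes $t^2\Theta'(\{s=t\})\le\int s^2\,d\Theta$. By homogeneity,
$$t^2\rho_+(\{s=t\})\le\int s^2\,d\rho_-\qquad\text{for all }\rho\in\mathcal I.\tag{4.6}$$

We next remove the locations by Følner averaging. Let $\mathcal S$ be the space of $s$-marginals of elements of $\mathcal I$, and let $\omega\in\mathcal S$ be the marginal of $\rho$. The locations occurring in $\rho$ generate a subgroup of $\mathbb R$ isomorphic to some $\mathbb Z^k$. Let $u_L$ be the uniform probability on the box $\{1,\dots,L\}^k$ in this subgroup.

The average $u_L*\rho$ of horizontal translates of $\rho$ belongs to $\mathcal I$. Moreover, $u_L*\rho-u_L\otimes\omega\to0$ in total variation. All scales stay in a fixed finite set, so (4.6) gives
$$t^2\omega(\{t\})\le\int s^2\,d\omega_-\qquad\text{for all }\omega\in\mathcal S.\tag{4.7}$$

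We strengthen this by the tensor power trick [13]. By (4.1), $\mathcal S$ is an ideal for the commutative convolution of the multiplicative group $(0,\infty)$. With $\alpha=\omega_+$ and $\beta=\omega_-$, it therefore contains $\alpha^{*N}-\beta^{*N}$. The negative part of this measure is at most $\beta^{*N}$, so (4.7) gives
$$t^2\alpha^{*N}(\{t\})\le t^2\beta^{*N}(\{t\})+\int s^2\,d\beta^{*N}\le2\Big(\int s^2\,d\beta\Big)^N.$$
If $\alpha$ has $K$ support points, then $\alpha^{*N}$ has at most $(N+1)^K$. Summing over them,
$$\Big(\int s^2\,d\alpha\Big)^N\le2(N+1)^K\Big(\int s^2\,d\beta\Big)^N.$$
Taking $N$-th roots and letting $N\to\infty$ gives $\int s^2\,d\omega\le0$. The same holds for $-\omega$. Thus $s^2$ is conserved, and hence so is $m^2$.

**Step 3: Rigidity on Rays.** Let $x$ be an interior point of the convex hull of the support of $X_i$. We claim that every nonnegative measure $\Theta$ on the ray $\{(-xs,s):s\ge0\}$ is rigid. The choice $x=0$ gives the vertical ray.

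We use the asymmetric quadratic loss that defines expectiles [12]. Put
$$\psi(y)=Ay_+^2+By_-^2,\qquad A=\mathbb E(X_i-x)_->0,\quad B=\mathbb E(X_i-x)_+>0.$$
The function $g(\xi)=\mathbb E\psi(\xi+X_i)$ is strictly convex, and $g'(-x)=0$. By (4.2) and Step 2, the function
$$\mathbb E\psi(m+sX_i)-g(-x)s^2$$
is conserved. For $s>0$ it equals $s^2\big(g(m/s)-g(-x)\big)$, which is nonnegative and vanishes exactly on the ray.

Hence, if $\Lambda$ represents $\mu_{\ell_\#\Theta}$, then $\bar\Lambda-\Theta=\sum_ja_j\delta_{(-xs_j,s_j)}$ with distinct $s_j>0$. Integrating $|y|^{\mathrm i\tau}$ against (4.2) gives
$$\Big(\sum_ja_js_j^{\mathrm i\tau}\Big)\,\mathbb E|X_i-x|^{\mathrm i\tau}=0\qquad\text{for all }\tau\in\mathbb R.$$
The second factor is nonzero near $\tau=0$. By linear independence of exponentials, all $a_j$ vanish.

**Step 4: Rigidity on a Horizontal Lattice.** We claim that, for some $C>0$, every nonnegative measure $\Theta$ on $C\mathbb Z\times\{1\}$ is rigid.

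*Suppose first that $X_i$ is bounded.* Its support $E\subseteq[-B,B]$ has Lebesgue measure $|E|>0$. Choose $C$ with $8B/C<|E|/\operatorname{diam}E$, so that in particular $C>8B$. Put $I_k=[Ck-B,Ck+B]$. An interval $I$ that meets two of the $I_k$ has length at least $C/2$, and so it meets at most $4|I|/C$ of them. They cover at most a fraction $8B/C$ of $I$.

Let $\Lambda$ represent $\mu_{\ell_\#\Theta}$. Each of its atoms satisfies $m_i+s_iE\subseteq\bigcup_kI_k$. The set $m_i+s_iE$ fills a fraction $|E|/\operatorname{diam}E$ of its convex hull, so it lies in a single $I_k$. The atoms in the slab $\{x_i\in I_k\}$ then represent a multiple of the single atom $\mu_{\ell(Ck,1)}$. Indecomposability gives $\Lambda=\ell_\#\Theta$.

*Suppose next that $X_i$ is unbounded below.* The case where it is unbounded above is the mirror image. We first show that $s$ is conserved.

Let $\rho=\Theta-\Theta'\in\mathcal I$, with probability measures $\Theta,\Theta'$ carried by $\{m>0,s>0\}$. Consider the orthonormal vectors
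$$e=\frac{(1,\varepsilon)}{\sqrt{1+\varepsilon^2}},\qquad e'=\frac{(-\varepsilon,1)}{\sqrt{1+\varepsilon^2}}.$$
For small $\varepsilon>0$, both supports lie in the quadrant spanned by $e$ and $e'$. Step 3 applies to the two edges of this quadrant, with $x=-1/\varepsilon$ and $x=\varepsilon$.

Take $V\sim\Theta$, $V'\sim\Theta'$ and an independent uniform index $k\in\{0,\dots,N-1\}$. Set
$$U=V+\tfrac kN(V'-V),\qquad U'=V+\tfrac{k+1}N(V'-V).$$
Their laws differ by $\rho/N$. Apply (4.5) with $P=\langle U,e\rangle e$ and $Q=\langle U,e'\rangle e'$, which again lie on orthogonal lines. The right side is zero, so
$$\mathbb E\big[\langle V'-V,e\rangle\langle U,e\rangle\big]\le0.$$
As $N\to\infty$, this becomes $\mathbb E\langle V',e\rangle^2\le\mathbb E\langle V,e\rangle^2$. By symmetry, equality holds. Thus $\int(m+\varepsilon s)^2\,d\rho=0$, and Step 2 gives $\int ms\,d\rho=0$.

For arbitrary $\rho\in\mathcal I$, this applies to all translates far enough to the right. Hence $\int(m+b)s\,d\rho=0$ for all large $b$, and $s$ is conserved.

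Now $(s-1)^2$ is conserved. If $\Theta$ is carried by $\{s=1\}$, then so is the shadow of every representation of $\mu_{\ell_\#\Theta}$. Taking characteristic functions in (4.2), as in Step 3, shows that this shadow equals $\Theta$. In this case any $C$ works.

**Step 5: Conservation of All Functions of the Scale.** Let $\rho=\Theta-\Theta'\in\mathcal I$, with probability measures $\Theta,\Theta'$ on $\{s>0\}$, and let $\pi$ be a coupling of them. Choose $\theta>0$ different from their scales. Take $t>0$ so small that $[\theta,\theta+t]$ contains none of these scales.

Put $h=Ct$, and let $[m]$ denote a nearest point of $h\mathbb Z$ to $m$. For $s\notin(\theta,\theta+t)$, define
$$P(m,s)=\big([m],\,t\mathbf 1_{\{s>\theta\}}\big),\qquad Q(m,s)=\big(0,\,s-t\mathbf 1_{\{s>\theta\}}\big).$$
If $U$ avoids this strip, then $P(U)$ has a rigid law by Step 4 and (4.1), and $Q(U)$ has a rigid law by Step 3. Their inner product is the product of their heights, and both heights are nondecreasing in $s$. They are therefore optimally coupled. Also,
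$$(m,s)-P(m,s)-Q(m,s)=(m-[m],0).$$

For each pair $(m,s),(m',s')$ in the support of $\pi$, build a path $\zeta_0,\dots,\zeta_N$ as follows.

- Start at $(m,s)$ and move to $([m],s)$.
- Move in steps of length $h$ to $([m'],s)$.
- If $\theta$ lies between $s$ and $s'$, visit $([m'],\theta)$ and $([m'],\theta+t)$ in the order in which they occur from $s$ to $s'$.
- End at $(m',s')$.

Repeat the point $([m],s)$ as needed, so that all paths have the same number $N$ of steps. Treating the two coordinates separately, we get
$$\sum_{k<N}\langle\zeta_{k+1}-\zeta_k,P(\zeta_k)\rangle\ \ge\ \frac{m'^2-m^2}2-\frac h2|m'-m|-h^2+t\big[(s'-\theta)_+-(s-\theta)_+\big]-t^2.\tag{4.8}$$
Indeed, the first horizontal step contributes at least $([m]^2-m^2)/2$. Every later horizontal step from $a$ to $b$ contributes $(b^2-a^2)/2-(b-a)^2/2$. The vertical steps contribute exactly $t[(s'-\theta)_+-(s-\theta)_+]$, except that an upward crossing of the strip loses $t^2$.

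Choose a path according to $\pi$, and an independent uniform index $k<N$. Put $U=\zeta_k$ and $U'=\zeta_{k+1}$. Their laws differ by $\rho/N$. Among the points $\zeta_k$ with $k<N$, only $\zeta_0$ can have its location outside $h\mathbb Z$. So (4.5) bounds the $\pi$-integral of the left side of (4.8) by $h^2/8$.

Use the conservation of $m^2$, divide by $t$, and let $t\to0$. Exchanging $\Theta$ and $\Theta'$ as well, we obtain
$$\Big|\int(s-\theta)_+\,d\rho\Big|\le\frac C2\inf_\pi\int|m'-m|\,d\pi=\frac C2\,\|F_\rho\|_{L^1(\mathbb R)},\tag{4.9}$$
where $F_\rho(y)=\rho(\{m\le y\})$. By homogeneity, the bound by $\frac C2\|F_\rho\|_1$ holds for every $\rho\in\mathcal I$.

Since $1$ and $m$ are conserved, $F_\rho$ has compact support and integral zero. Thus $F_\rho=G'$ for a compactly supported $G$. Replace $\rho$ by $u*\rho$, where $u$ is a finitely supported probability measure on $\mathbb R$. This preserves the left side of (4.9) and replaces $F_\rho$ by $u*F_\rho$.

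Convolution of $F_\rho$ with the uniform law on $[0,L]$ has $L^1$ norm at most $2\|G\|_1/L$, and Riemann sums approximate this convolution in $L^1$. Hence the right side of (4.9) can be made arbitrarily small. It follows that $\int(s-\theta)_+\,d\rho=0$ for all but finitely many $\theta>0$. The $s$-marginal of $\rho$ is therefore zero. ∎

## 5. Necessity of identifiability

Theorem 4.4 confines all representations of a mixture to finitely many scales. We now show that a generic perturbation of the locations then makes the representation unique, which leads to the proof of Theorem 3.3.

**Lemma 5.1 (Splitting along cosets).** *For every finite $S\subset(0,\infty)^n$, there is a countable subgroup $\Gamma\subset\mathbb R^n$ with the following property. If $r$ is a relation carried by $\mathbb R^n\times S$, then its restriction to $(b+\Gamma)\times S$ is a relation for every $b\in\mathbb R^n$.*

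*Proof.* Let $\mathcal R$ be the convolution algebra of finitely supported signed measures on $\mathbb R^n$. The Fourier transform of a nonzero element is analytic, hence nonzero on a dense open set. In particular, $\mathcal R$ is an integral domain. Let $\mathbb K$ be its field of fractions.

The relations carried by $\mathbb R^n\times S$ form a submodule $M\subseteq\mathcal R^S$. If $0\ne a\in\mathcal R$ and $a*r\in M$, then $a*\mu_r=0$, and Fourier transformation gives $r\in M$. Hence $M$ is the intersection of $\mathcal R^S$ with the $\mathbb K$-span of $M$.

Choose a basis $r_1,\dots,r_k\in M$ of this span, and let $\Gamma$ be generated by the locations occurring in it. An element $r=(r^s)_{s\in S}$ of $\mathcal R^S$ belongs to $M$ exactly when all minors of order $k+1$ of the matrix $(r_1,\dots,r_k,r)$ vanish. These conditions have the form $\sum_sa_s*r^s=0$, with every $a_s$ supported in $\Gamma$. Convolution with such an $a_s$ preserves each coset of $\Gamma$, so the equations hold separately on each coset. ∎

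*Proof of Theorem 3.3.* Proposition 3.4 gives sufficiency in both parts. Suppose now that $\mathrm{MW}$ is a metric and that $J^c\ne\emptyset$.

**Step 1: Removal of the Self-Affine Factor.** Let $c'$ be the sum of the terms of $c$ indexed by $J^c$. Split a mixture $\nu$ for the generator $\kappa$ into its absolutely continuous and atomic parts, and put
$$\nu^\varepsilon=\sigma_{(0,\varepsilon\mathbf 1)}\otimes\nu_{\mathrm{ac}}+\delta_0\otimes\nu_{\mathrm{at}}\in\mathcal M(\mathcal A).$$
Projecting and lifting representations in (2.2) gives
$$\mathcal T_{c'}(\nu_0,\nu_1)\le\mathcal T_c(\nu_0^\varepsilon,\nu_1^\varepsilon)\le\mathcal T_{c'}(\nu_0,\nu_1)+\sum_{i\in J}\lambda_i\mathbb E\varphi(\varepsilon\eta_i|X_i|).$$
Letting $\varepsilon\to0$ shows that $\varphi^{-1}\circ\mathcal T_{c'}$ satisfies the triangle inequality. To prove (i), we may therefore assume that $\mu=\kappa$ is indecomposable. Section 4 then applies to every coordinate.

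**Step 2: Generic Perturbation.** Suppose that there is a nonzero relation. Normalize it as $\Lambda-\Lambda'$, with probability measures of disjoint supports, and put $\nu=\mu_\Lambda=\mu_{\Lambda'}$. Let $S_i$ be the set of $i$-th scales in these supports. Take $\Gamma$ from Lemma 5.1 for $S=S_1\times\dots\times S_n$.

Move the locations of the atoms of $\Lambda$ by at most $\varepsilon$ into pairwise distinct cosets of $\Gamma$. This is possible because $\Gamma$ is countable. Call the result $\Lambda_\varepsilon$, and define $\Lambda'_\varepsilon$ in the same way.

Let $\Xi$ represent $\mu_{\Lambda_\varepsilon}$. By Theorem 4.4, $\Xi$ is carried by $\mathbb R^n\times S$. By Lemma 5.1, the restrictions of $\Xi$ and $\Lambda_\varepsilon$ to each coset represent the same measure. That measure is zero or a multiple of one atom, so indecomposability gives $\Xi=\Lambda_\varepsilon$. The same applies to $\Lambda'_\varepsilon$.

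Both perturbed mixtures thus have unique representations. The cost $\bar c$ is continuous and positive off the diagonal, and the original supports are disjoint. By (2.2),
$$\liminf_{\varepsilon\to0}\mathrm{MW}(\mu_{\Lambda_\varepsilon},\mu_{\Lambda'_\varepsilon})>0.$$
However, $\mathrm{MW}(\mu_{\Lambda_\varepsilon},\nu)\to0$ and $\mathrm{MW}(\nu,\mu_{\Lambda'_\varepsilon})\to0$. This contradicts the triangle inequality and proves (i).

**Step 3: Equality with $W$.** Return to a general $\mu$, and suppose that $\mathrm{MW}=W$. By (i), Proposition 3.4 applies. If $i\in J^c$, that proposition and Jensen's inequality give, for every finitely supported $\nu$,
$$\varphi\big(\mathrm{MW}(\mu,\nu)\big)\ge\lambda_i\,\varphi\Big(\eta_i\inf_{y\in\mathbb R}\mathbb E|X_i-y|\Big)>0.$$
But finitely supported measures approximate $\mu$ in $W$. Hence $J^c=\emptyset$, which proves (ii). ∎

## 6. Application to piecewise polynomial kernels

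We now take $n=1$, where the classification has a particularly simple form.

### 6.1. Three alternatives on the line

**Corollary 6.1.** *Under Assumption 1 with $n=1$, exactly one of the following holds.*

1. *The generator is identifiable, and $\mathrm{MW}$ is a metric different from $W$.*
2. *The generator is self-affine, and $\mathrm{MW}=W$.*
3. *$\mathrm{MW}$ violates the triangle inequality.*

*Proof.* In Theorem 3.3, the set $J$ is either empty or $\{1\}$. ∎

**Theorem 6.2.** *Let $\mu$ have a compactly supported density $f$ that is piecewise polynomial, with finitely many pieces. For every $\varphi\in\mathrm{MI}$, either $\mathrm{MW}=W$ or $\mathrm{MW}$ violates the triangle inequality. The first alternative is possible only if, near each of the two extreme points of its support, $f$ is a monomial in the distance to that point.*

*Proof.* Let $x_1,\dots,x_L$ be the knots, and let all pieces have degree less than $R$. Write $\chi$ for the characteristic function of $\mu$. Integration by parts gives
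$$t^R\chi(t)=\sum_{l=1}^LP_l(t)e^{\mathrm ix_lt},\qquad\deg P_l<R.$$
For fixed $t\ne0$, the sequence $k\mapsto k^R\chi(kt)$ therefore satisfies the linear recurrence with characteristic polynomial $\prod_l(y-e^{\mathrm ix_lt})^R$. Hence
$$\sum_{k=1}^{LR+1}a_k(t)\,k^R\chi(kt)=0,$$
where $a_{LR+1}=1$ and each $a_k$ is a real combination of exponentials $e^{\mathrm imt}$. Since $e^{\mathrm imt}\chi(kt)$ is the characteristic function of $\mu_{(m,k)}$, this is a nonzero relation. Corollary 6.1 gives the first assertion.

Suppose that $\mu$ is self-affine, and let $[a,b]$ be the convex hull of its support. Remove the atom $\mu$ from a nontrivial representation of $\mu$, and renormalize. The remaining atoms are supported in $[a,b]$, so their scales are less than $1$. Near $a$, only the atoms whose support begins at $a$ contribute. Denoting their weights by $w_j$ and their scales by $s_j$, we have
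$$f(a+y)=\sum_jw_js_j^{-1}f(a+y/s_j)\qquad\text{for small }y>0.$$
Every power $y^k$ that occurs in $f(a+y)$ must then satisfy $\sum_jw_js_j^{-k-1}=1$. The left side is strictly increasing in $k$, so only one power occurs. The argument at $b$ is the same. ∎

The uniform law is an equal mixture of two half-scale copies of itself. Its convolution powers, the cardinal B-splines, are therefore self-affine too. This gives the following table, valid for every $\varphi\in\mathrm{MI}$.

| Generator | Identifiable | Restricted cost |
|---|---|---|
| Gaussian | yes [16] | a metric different from $W$ |
| Uniform, symmetric triangular, cardinal B-splines | no | equal to $W$ |
| Epanechnikov, biweight, triweight, tricube | no | not a metric |
| Non-uniform Beta with integer parameters | no | not a metric |

### 6.2. The Epanechnikov kernel

The usual remedy for a missing triangle inequality is to pass to the largest metric below the given cost [1, Chapter 3]. For the Epanechnikov kernel, this removes the effect of the restriction entirely. The following result does not use point masses.

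**Proposition 6.3.** *Let $\mu$ be the Epanechnikov law. Every metric $\Delta\le\mathrm{MW}$ on $\mathcal M(\mathcal{DLS}(\mu))$ satisfies $\Delta\le W$. In particular, $\mathrm{MW}$ is not a metric on this smaller space either.*

*Proof.* The atoms are the normalizations of $e_{a,b}(x)=((x-a)(b-x))_+$. Fix $\varepsilon>0$, and call an atom *short* if $b-a<\varepsilon$. We claim that there is a positive combination $\beta$ of atoms supported in $[0,1]$, with mass less than $\varepsilon$, such that $e_{0,1}+\beta$ is a positive combination of short atoms.

Choose a positive combination $g$ of short atoms with rational endpoints such that $u=e_{0,1}-g$ is nonnegative and $\int u<\varepsilon$. To obtain $g$, convolve $(e_{0,1}-\delta)_+$ with a narrow atom, for small $\delta>0$, and take a Riemann sum.

Let $N$ be a large common denominator of the endpoints, and put $b_j=e_{j/N,(j+1)/N}$. The hat function of height one at $j/N$ is
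$$h_j=N^2\big(e_{(j-1)/N,(j+1)/N}-b_{j-1}-b_j\big).$$
The function $u$ is continuous and is quadratic on each cell of the grid. Hence
$$u=\sum_{j=1}^{N-1}u(j/N)\,h_j+\sum_{j=0}^{N-1}\gamma_jb_j,$$
with coefficients $\gamma_j$ bounded independently of $N$. Set
$$\beta=N^2\sum_ju(j/N)(b_{j-1}+b_j)+\sum_j(\gamma_j)_-\,b_j.$$
Then $e_{0,1}+\beta=g+u+\beta$ is a positive combination of short atoms when $2/N<\varepsilon$. Since $\int b_j=N^{-3}/6$, the mass of $\beta$ tends to $\frac13\int u$. This proves the claim.

Apply a rescaled form of the claim to each atom of a mixture $\nu_k$, and normalize. We obtain a mixture $\nu_k^\varepsilon$ that has a representation by short atoms. Also $\mathrm{MW}(\nu_k,\nu_k^\varepsilon)\to0$, because only a mass $O(\varepsilon)$ has to move, over a bounded distance.

Glue an optimal coupling of $\nu_0^\varepsilon$ and $\nu_1^\varepsilon$ to the labels of their short atoms. Recoupling within a pair of short atoms changes $|x-y|$ by at most $2\varepsilon$. By (2.1),
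$$\mathrm{MW}(\nu_0^\varepsilon,\nu_1^\varepsilon)\le W(\nu_0^\varepsilon,\nu_1^\varepsilon)+2\eta_1\varepsilon.$$
The right side tends to $W(\nu_0,\nu_1)$. The triangle inequality for $\Delta$ along $\nu_0,\nu_0^\varepsilon,\nu_1^\varepsilon,\nu_1$ now gives $\Delta\le W$.

Finally, approximate $\mu$ in $W$ by mixtures of ever shorter atoms with disjoint closed supports. Every representation of such a mixture uses only short atoms, because atoms have connected support. Since $\mu$ is indecomposable by the proof of Theorem 6.2, the restricted cost from $\mu$ stays bounded away from zero. Thus $\mathrm{MW}\ne W$, and $\mathrm{MW}$ cannot itself be a metric. ∎

## 7. Conclusion

We have determined when the restriction to mixture couplings defines a metric on a diagonal location-scale dictionary with point masses. The only admissible source of non-identifiability is a self-affine factor, and on that factor the restriction has no effect. Any other relation among the atoms destroys the triangle inequality, whichever Minkowski-type function is used. In particular, replacing Gaussian atoms by a standard piecewise polynomial kernel either loses the metric property or returns the ordinary Wasserstein metric.

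Three questions remain. First, our general necessity proof uses point masses, and we have removed them only for the Epanechnikov kernel. Second, dictionaries with full scatter matrices require new arguments, since their scalings do not commute. Third, for a general non-identifiable generator, the largest metric below the restricted cost has yet to be described.
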